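\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\bs}{\bm{s}}
\newcommand{\bS}{\bm{S}}
\newcommand{\by}{\bm{y}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bW}{\bm{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bf Testing direct effects under absorbing onset and arbitrary non-anticipating interference: sharp limits against Gaussian alternatives}
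\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Multiple-baseline experiments and staggered rollouts attribute a change in a unit's outcome to that unit's own treatment. The usual randomization tests support this attribution only if interference is restricted, since the change could be a spillover. We study tests of bounded nulls on direct effects that are valid in finite samples under arbitrary interference and arbitrary duration dependence, assuming only no anticipation. Consider $N$ units, an onset window of $K$ periods, and effects exceeding the bound by a given $\Delta\le1$, in standard Gaussian white noise around a known level. We determine the largest expected value of $\log(1/p)$ over all such tests and all nonadaptive onset designs. When it diverges, it is asymptotic to $N\log(K\Delta^2/N)$ for $N\ll K\Delta^2$, to $(9NK^2\Delta^4/128)^{1/3}$ for $K\Delta^2\ll N\ll K/\Delta$, and to $K\Delta/\sqrt{2\pi}$ for $N\gg K/\Delta$ with $\Delta\to0$. Finite-sample bounds of matching order hold for all $(N,K,\Delta)$, and the smallest detectable excess is of order $N^{-1/4}K^{-1/2}+K^{-1}$. Closed-form tests attain these orders even with unknown levels and unknown same-period spillovers, if no pairwise spillover exceeds $\Delta$. Designs that fix the number of units starting in each period have only trivial power.
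\end{abstract}

\section{Introduction}\label{sec:intro}

A staggered rollout starts its units on treatment at different times and never withdraws the treatment. Its evidence is a coincidence in timing: each unit's outcome changes when that unit's treatment begins. \citet{Chen2026} recently developed randomization inference for such absorbing onset designs. Building on \citet{Caughey2023}, that work tests bounded and quantile nulls on the effects in unit-period cells. It shows that, for a fixed number $N$ of units and a window of length $K$, the bounded-null $p$-value decays as $K^{-N}$ up to logarithmic factors. The theory assumes that outcomes do not depend on the duration of treatment and that units do not interfere.

The second assumption is hard to defend in many rollouts. The units may be children in one classroom, wards of one hospital, or behaviors of one person, and dependence among baselines is an old concern in single-case research \citep{Kazdin1975}. Once units interfere, rejecting the sharp null shows only that some treatment affected some outcome. The claim of interest is that a unit's \emph{own} treatment raised its outcome. A test of that claim must keep its level under every pattern of spillovers that the investigator cannot exclude.

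Existing work does not determine how powerful such a test can be. \citet{Rosenbaum2007} allows arbitrary interference but compares treated with untreated units, a contrast that spillovers alone can produce. Tests of partial nulls, including the null of no direct effect, use assignments between which some outcomes can be imputed \citep{Athey2018,Basse2019,Zhong2024}. With unrestricted spillovers, that null imputes a unit's outcome only between assignments that treat all other units identically up to that period. \citet{Savje2021} estimate direct effects under a limit on the amount of interference, and \citet{Cortez2022} use rollouts under a polynomial outcome model. On the negative side, \citet{BasseAiroldi2018} rule out consistent estimation in single-period experiments with arbitrary interference, and \citet{Gao2026} rule out specification tests with power against unrestricted alternatives. In our problem the alternative is as simple as possible, and the difficulty comes from the size of the null.

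This paper determines the optimal power against Gaussian shifts, over all tests and all designs that do not adapt to outcomes, when validity rests on no anticipation alone. There are three main results. First, we bound the optimal expected $p$-value from both sides, for every number of units, window, and effect size, with exponents that agree up to universal constants (Theorem \ref{thm:order}). The rate $K^{-N}$ survives for fixed $N$. As $N$ grows, the exponent comes to increase only as $N^{1/3}$, and eventually it stops increasing. Second, for a known baseline level, we find the exact leading constant in each of the three regimes, the last for small effects (Theorem \ref{thm:sharp}). In the middle regime, a single identity for a clipped cumulative sum yields both the optimal test and the least favorable spillovers. Third, we find the exact smallest $p$-value for noiseless data, and show that fixing the number of units that start in each period removes all power (Proposition \ref{prop:floor}).

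Several ingredients come from earlier work. Martingale arguments under no anticipation appear in \citet{Bojinov2019} and, with unrestricted spillovers, in \citet{Papadogeorgou2022}. \citet{Zhang2025} combine tests across the steps of a rollout. Averaging dependent e-values and multiplying sequential ones follows \citet{Vovk2021}. Our null tables adapt the parity and random covering strategies of hat-guessing games \citep{Ebert2003,Alon2008,Butler2008}, and the clipped sum is the finite dam of \citet{Moran1954} run backward in time. To our knowledge, the optimal rates, their constants, and the constructions attaining the middle constant are new.

Section \ref{sec:framework} defines direct effects and validity, and Section \ref{sec:bounded} constructs the tests. Section \ref{sec:power} states the power theory, and Section \ref{sec:planning} draws its consequences for planning. All proofs are in the Supplement, which follows Section \ref{sec:discussion}.

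\section{Framework}\label{sec:framework}

\subsection{Absorbing onset}

There are $N$ units, observed over finitely many consecutive periods that include the window $\{1,\ldots,K\}$. Unit $i$ starts treatment at $S_i\in\{1,\ldots,K+1\}$, so the window consists of the periods in which its status can vary. A \emph{design} is any distribution of $\bS=(S_1,\ldots,S_N)$ that does not depend on the outcomes. Under an onset vector $\bs$, cell $(i,t)$ has status $W_{it}=\one(t\ge s_i)$, and $\bW_t(\bs)$ collects the $N$ statuses in period $t$. A subscript $-i$ removes unit $i$.

\subsection{Potential outcomes}

A \emph{table} specifies a real outcome $Y_{it}(\bs)$ for every cell and every $\bs\in\{1,\ldots,K+1,\infty\}^N$. The onset $\infty$ means never treated and is used only to define effects. We observe $\bY=\bY(\bS)$, whose $i$th row is $\bY_i$.

\begin{assumption}[No anticipation]\label{ass:na}
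If $\bW_u(\bs)=\bW_u(\bs')$ for all $u\le t$, then $Y_{it}(\bs)=Y_{it}(\bs')$ for all $i$.
\end{assumption}

An outcome may thus depend in any way on the current and past treatments of all units. No network is specified, and the outcomes need not be bounded.

\subsection{Null hypotheses}

The \emph{direct effect} in a treated cell is $\tau_{it}(\bs)=Y_{it}(\bs)-Y_{it}(\infty,\bs_{-i})$, the change due to the unit's own treatment with the other onsets held fixed. For finite bounds $\bm\delta=(\delta_{it})$, the bounded null is
\[
H_{\le\bm\delta}:\ \tau_{it}(\bs)\le\delta_{it}\quad\text{for all }\bs,\ i,\text{ and }t\ge s_i .
\]
Without interference or duration dependence, this is the bounded null of \citet{Chen2026} on the cells that can be treated. Subtracting $\delta_{it}W_{it}$ from $Y_{it}$ reduces it to the case $\bm\delta=\bm0$, which we adopt from now on.

\begin{definition}[Valid $p$-value]\label{def:valid}
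For a given design, a possibly randomized function $p(\bS,\bY)\in[0,1]$ is \emph{valid} if $\Prb(p\le\alpha)\le\alpha$ for every $\alpha\in[0,1]$ and every fixed table that satisfies Assumption \ref{ass:na} and $H_{\le\bm0}$.
\end{definition}

\section{Bounded nulls}\label{sec:bounded}

\begin{definition}[Cohort designs and scores]\label{def:cohort}
A \emph{cohort design} has successive blocks of periods $\mathcal T_1,\ldots,\mathcal T_J$ in the window and disjoint nonempty cohorts of units $\mathcal C_1,\ldots,\mathcal C_J$. The onsets are independent. A unit in $\mathcal C_j$ starts during $\mathcal T_j$ or in the period just after it, and a unit in no cohort starts at $K+1$. A \emph{score} for $i\in\mathcal C_j$ is a function $e_i(s,\by)\ge0$ of an onset and one row that ignores the periods after $\mathcal T_j$, is nondecreasing in $y_t$ for $t\ge s$, and satisfies $\E e_i(S_i,\by)=1$ for every fixed $\by$.
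\end{definition}

\begin{example}[Two scores]\label{ex:scores}
Let each block have $2m$ periods, and let $\bar y$ and $\bar y'$ be the means of a row over the first and second halves of its block.
(a) \emph{Likelihood score.} The onset is uniform on the $m$ periods of the second half and the period after them. For a given $\Delta>0$,
\[
e_i(s,\by)=\frac{(m+1)w_s}{\sum_{s'}w_{s'}},\qquad w_s=\exp\Big\{\frac\Delta4\sum_{t\in\mathcal T_j,\ t\ge s}\Big(y_t-\bar y-\frac\Delta2\Big)\Big\},
\]
where $s'$ runs over these $m+1$ onsets. With one unit per cohort, the onsets lie in staggered windows, as in \citet{Koehler1998}.
(b) \emph{Sign score.} A fair coin $Z_i$ starts the unit at the beginning of the second half ($Z_i=1$) or just after the block ($Z_i=0$). For $\lambda\in[0,1]$, the score is $e_i=1+\lambda(2Z_i-1)\,\mathrm{sign}(\bar y'-\bar y)$.
\end{example}

\begin{theorem}[Validity under interference]\label{thm:valid}
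For every cohort design and every choice of scores, the $p$-value
\begin{equation}\label{eq:p}
p=\min\Big(1,\ \prod_{j=1}^JE_j^{-1}\Big),\qquad E_j=\frac1{|\mathcal C_j|}\sum_{i\in\mathcal C_j}e_i(S_i,\bY_i),
\end{equation}
is valid in the sense of Definition \ref{def:valid}.
\end{theorem}

Section \ref{s:valid} gives the short proof. Units in one cohort can react to each other's onsets, so their scores may be arbitrarily dependent and are averaged. No cohort can react to a later one, so the averages are multiplied. The question for the rest of the paper is whether any test can do better. We begin with two answers that involve no noise, writing $\binom K{\le N}=\sum_{k=0}^N\binom Kk$.

\begin{proposition}[Limits set by the design]\label{prop:floor}
(a) Suppose that the design fixes the number of onsets in each period. Then every valid $p$-value has $\Prb(p\le\alpha)\le\alpha$ at every table satisfying Assumption \ref{ass:na}, whatever its direct effects.
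(b) At the table $Y_{it}=\Delta W_{it}$ with $\Delta>0$, the smallest $\alpha$ for which some design and valid $p$-value give $\Prb(p\le\alpha)=1$ is $1/\binom K{\le N}$.
\end{proposition}

Both parts are proved in Section \ref{s:parity}. In part (a), the statuses of the other units reveal a unit's own status, so a spillover can copy any direct effect. In part (b), it is enough for the spillovers to guess the parity of the number treated in each period. The resulting floor is asymptotic to $N!\,K^{-N}$ for fixed $N$ and equals $2^{-K}$ for all $N\ge K$.

\section{Power with any number of units and periods}\label{sec:power}

\subsection{Alternatives}

Power is evaluated at random tables, so probabilities in this section cover the noise as well as the design. The following model plays no role in validity.

\begin{assumption}[Gaussian alternative with spillovers]\label{ass:alt}
For some $\Delta>0$,
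\[
Y_{it}(\bs)=f_i\{\bW_{-i,t}(\bs)\}+\Delta_{it}(\bs)W_{it}+\varepsilon_{it},\qquad\Delta_{it}(\bs)\ge\Delta .
\]
The $\varepsilon_{it}$ are independent standard normal variables, independent of $\bS$. Each $f_i$ is a fixed function that changes by at most $\Delta$ when one of its arguments changes.
\end{assumption}

The $f_i$ are unknown and contain the baseline levels. The total spillover on a unit may be as large as $(N-1)\Delta$. We call the case $f_i\equiv0$, $\Delta_{it}\equiv\Delta$ the \emph{benchmark}. It has no interference, although a valid test may not assume this. Put $\Delta_1=\min(\Delta,1)$ and $\Lambda=K\Delta_1^2$, and define
\begin{equation}\label{eq:R}
\R=\begin{cases}N\log(e\Lambda/N),&N\le\Lambda,\\ N^{1/3}\Lambda^{2/3},&\Lambda<N\le K/\Delta_1,\\ K\Delta_1,&N>K/\Delta_1.\end{cases}
\end{equation}

\subsection{The optimal rate}

\begin{theorem}[Matching finite-sample bounds]\label{thm:order}
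There is a universal $c>0$ such that the following hold for all $N,K\ge1$ and $\Delta>0$.
(a) There is a cohort design with scores from Example \ref{ex:scores}, depending only on $(N,K,\Delta)$, such that \eqref{eq:p} satisfies $\E p\le2e^{-c\R}$ under Assumption \ref{ass:alt}. If $N\le\Lambda/200$, it also satisfies $\E p\le(66N/\Lambda)^N$.
(b) In the benchmark, every design and every valid $p$-value satisfy $\E p\ge e^{-8\R}/4$ and $\Prb(p\le\alpha)\le\alpha+\sqrt{2\R}$ for all $\alpha$.
\end{theorem}

Sections \ref{s:lower} and \ref{s:upper} contain the proof. The cube root comes from a balance of two costs. Over $m$ periods, a treated and an untreated row differ in total variation by about $\Delta\sqrt m$. We show that spillovers can imitate this difference in all units at once, except on an event whose probability is about $\Delta\sqrt m$ \emph{whatever $N$ is}. Repeating the imitation every $m$ periods costs about $K\Delta/\sqrt m$ in log-likelihood. It also misplaces each onset by up to $m-1$ periods, which costs about $N(m-1)\Delta^2$. The best $m$ gives the second line of \eqref{eq:R}, or the third when it equals one.

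\begin{corollary}[Detection boundary]\label{cor:boundary}
Consider a sequence of experiments with $\Delta\le1$, and let $\Delta_*=N^{-1/4}K^{-1/2}+K^{-1}$. If $\Delta/\Delta_*\to\infty$, the tests of Theorem \ref{thm:order}(a) have power tending to one under Assumption \ref{ass:alt} at every fixed level $\alpha>0$. If $\Delta/\Delta_*\to0$, all designs and valid tests have power at most $\alpha+o(1)$ in the benchmark.
\end{corollary}

For comparison, a $z$-test that takes the benchmark model for granted detects an excess of order $(NK)^{-1/2}$. The two boundaries have the same order for fixed $N$ and separate as $N$ grows.

\subsection{The exact constants}

\begin{theorem}[Sharp asymptotics]\label{thm:sharp}
Consider the benchmark along a sequence $(N,K,\Delta)$ in one of the following regimes, with $V\to\infty$:
\[
\begin{array}{lll}
\text{(i)}&N/\Lambda\to0,&V=N\log(\Lambda/N);\\[2pt]
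\text{(ii)}&N/\Lambda\to\infty\ \text{and}\ N\Delta/K\to0,\quad&V=(9/128)^{1/3}N^{1/3}\Lambda^{2/3};\\[2pt]
\text{(iii)}&N\Delta/K\to\infty\ \text{and}\ \Delta\to0,&V=K\Delta/\sqrt{2\pi}.
\end{array}
\]
Then the supremum of $\E\log(1/p)$ over all designs and valid $p$-values is $\{1+o(1)\}V$. Moreover, for each $\gamma<1$, there are designs and valid $p$-values with $\Prb(p\le e^{-\gamma V})\to1$.
\end{theorem}

The proof occupies Section \ref{s:sharp}, and most of it concerns regime (ii). Fix $b>0$ and let $\mathrm{cl}(x)=\max\{-b,\min(b,x)\}$. For outcomes $y_1,\ldots,y_L$, define a backward clipped sum and its overshoots by
\begin{equation}\label{eq:clip}
X_{L+1}=0,\qquad X_u=\mathrm{cl}(X_{u+1}+y_u),\qquad a_u^\pm=\{\pm(X_{u+1}+y_u)-b\}_+ .
\end{equation}
Summing $y_u=X_u-X_{u+1}+a_u^+-a_u^-$ gives
\begin{equation}\label{eq:identity}
\sum_{u\ge s}y_u=X_s+\sum_{u\ge s}(a_u^+-a_u^-).
\end{equation}
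To first order, the log-likelihood ratio for an onset at $s$ is $\Delta$ times the left side. The overshoot at $u$ involves only outcomes from $u$ onward. For this reason non-anticipating spillovers can imitate the overshoots, at a cost of about $\Delta/(4b)$ per period. The remainder $X_s$ is worth at most about $\Delta^2b^2/6$ per unit, and
\[
\min_{b>0}\Big(\frac{K\Delta}{4b}+\frac{N\Delta^2b^2}6\Big)=\Big(\frac{9NK^2\Delta^4}{128}\Big)^{1/3}.
\]
The matching test bets on $X_s$. Its bets overlap in time, and it places new ones as the largest possible loss on the open ones shrinks.

\begin{remark}[Bounded and exact nulls]
The null tables in our proofs have every direct effect equal to zero. The limits in Theorems \ref{thm:order} and \ref{thm:sharp} therefore also bind tests that are valid only for that smaller null. Validity for the whole bounded null costs nothing to first order in these regimes.
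\end{remark}

\section{Planning an experiment}\label{sec:planning}

The rules below apply when a direct effect must be established with no restriction on interference beyond Assumption \ref{ass:na}. All but the first concern the Gaussian alternatives with $\Delta\le1$.

\emph{Step sizes.} A stepped-wedge trial with fixed numbers of clusters per sequence falls under Proposition \ref{prop:floor}(a), as does a design that permutes a fixed list of onsets. The number of units starting at each date should be random.

\emph{Feasibility.} Let $d=2\Phi(\Delta/2)-1$, where $\Phi$ is the standard normal distribution function. In the benchmark, power is at most $\alpha(1-d)^{-K}$ for every $N$, and a cohort test has $p\to(1+d)^{-K}$ in probability as $N\to\infty$ (Section \ref{s:outer}). For $\Delta=0.2$ and $\alpha=0.05$, power $0.8$ is therefore impossible with fewer than $34$ periods and attainable with $40$ periods and enough units.

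\emph{Units and periods.} In regime (ii), doubling the window raises $V$ as much as quadrupling the number of units. Units beyond $K/\Delta$ do not change the order of the exponent.

\emph{Cohorts.} For $N\le\Lambda$, separate windows for single units attain the optimal order. In the middle regime, it is attained by cohorts of about $(N/\Lambda)^{1/3}$ units and blocks of about $2\{K/(N\Delta)\}^{2/3}$ periods.

\section{Discussion}\label{sec:discussion}

Randomized onsets can establish a direct effect with no anticipation as the only assumption on the outcomes. Against Gaussian shifts, allowing all such interference leaves the rate $K^{-N}$ intact for a fixed number of units. With many units it replaces that rate by a cube-root law and then by a ceiling set by the window.

The power results have limits that the validity result does not. They assume Gaussian white noise, and the procedures are tuned to a stated effect size. The exact constants are proved for a known baseline level, and the constant $c$ in Theorem \ref{thm:order} has not been optimized. Designs that respond to outcomes are not covered. The least favorable tables let every unit react to every other within the same period, so knowledge that spillovers are sparse or slow may permit better rates. How much such knowledge is worth, and what the corresponding law is for quantile nulls, are questions we leave open.

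\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplement}\end{center}

\section{Proof of Theorem \ref{thm:valid}}\label{s:valid}

Fix a null table. The row $\bY_i(\bS)$ equals $\bY_i(\infty,\bS_{-i})$ before $S_i$, by Assumption \ref{ass:na}, and is no larger from $S_i$ on. Monotonicity of the score and independence of the onsets give
\[
\E\{e_i(S_i,\bY_i)\mid\bS_{-i}\}\le\E[e_i\{S_i,\bY_i(\infty,\bS_{-i})\}\mid\bS_{-i}]=1 .
\]
Let $\mathcal F_j$ be generated by the onsets of the first $j$ cohorts. The display implies $\E(E_j\mid\mathcal F_{j-1})\le1$. Later cohorts are untreated through $\mathcal T_j$, so $E_j$ is $\mathcal F_j$-measurable by Assumption \ref{ass:na}. Hence $\E\prod_jE_j\le1$, and Markov's inequality gives validity. \qed

\section{Spillovers that imitate a direct effect}\label{s:lower}

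Call a random table \emph{inert} if it satisfies Assumption \ref{ass:na} and, for each $i$, row $i$ does not depend on $s_i$. Every realization of such a table lies in the null. Write $P_{\bs}$ and $Q_{\bs}$ for the laws of $\bY(\bs)$ under the benchmark and under the inert table. Outside the window we always take $Y_{it}=\Delta\one(t>K)+\varepsilon_{it}$. These periods match the benchmark exactly and are omitted below. Kullback--Leibler divergence is denoted by $\KL$.

\begin{lemma}\label{lem:kl}
Suppose that an inert table has $\KL(P_{\bs}\|Q_{\bs})\le D$ for all $\bs\in\{1,\ldots,K+1\}^N$. Then, in the benchmark, every design and valid $p$-value satisfy, for $0<\gamma<1$,
\[
\gamma\,\E\log(1/p)\le D-\log(1-\gamma),\qquad\E p\ge e^{-2D}/4,\qquad\Prb(p\le\alpha)\le\alpha+\sqrt{D/2}.
\]
\end{lemma}

\begin{proof}
The joint laws $P$ and $Q$ of $(\bS,\bY)$ have divergence at most $D$. Averaging over the table gives $Q(p\le\alpha)\le\alpha$, so $\E_Qp^{-\gamma}\le1/(1-\gamma)$. The first claim follows from $\E_Pg\le\KL(P\|Q)+\log\E_Qe^g$ with $g=\gamma\log(1/p)$. Taking $\gamma=1/2$ and applying Jensen's inequality gives the second. Pinsker's inequality gives the third.
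\end{proof}

We use repeatedly that $Q\ge\theta Q'$ as measures implies $\KL(P\|Q)\le\log(1/\theta)+\KL(P\|Q')$.

\subsection{Parity tables and Proposition \ref{prop:floor}}\label{s:parity}

Cut the window into $J=\lceil K/m\rceil$ blocks of length $m$, the last possibly shorter, beginning at $t_1,\ldots,t_J$. Draw $z$ uniformly from the binary strings of length $J$ with at most $N$ ones. For $t$ in block $j$, set
\[
Y_{it}(\bs)=\varepsilon_{it}+\Delta\Big[\Big(z_1+\cdots+z_j-\sum_{k\ne i}W_{kt_j}\Big)\bmod2\Big].
\]
This table is inert. Given $\bs$, consider the string whose $j$th entry is the parity of the number of onsets in $(t_{j-1},t_j]$, with $t_0=0$. It has at most $N$ ones. If it is drawn, the bracket equals $W_{it_j}$ for all $i$ and $j$, and each row has the benchmark mean in all but at most $m-1$ cells. Lemma \ref{lem:kl} thus applies with
\begin{equation}\label{eq:parity}
D=\log\binom J{\le N}+N(m-1)\Delta^2/2 .
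\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:floor}]
(a) Given a table, define $\widetilde Y_{it}(\bs)=Y_{it}(\bs')$, where $\bs'$ is any vector in the support of the design with $\bW_{-i,u}(\bs')=\bW_{-i,u}(\bs)$ for all $u\le t$. Put $\widetilde Y_{it}(\bs)=0$ if there is none. The number treated in each period is fixed, so all such $\bs'$ also agree on the statuses of unit $i$ through $t$. By Assumption \ref{ass:na}, the choice of $\bs'$ does not matter. The new table is inert and equals the given one on the support, so $p$ has the same law under both.

(b) Take the parity table with $m=1$ and no noise. It produces $Y_{it}=\Delta W_{it}$ with probability at least $1/\binom K{\le N}$, so no smaller level allows power one.

Conversely, draw a binary string of length $K$ uniformly among those with at most $N$ ones. Start unit $i$ at the position of the $i$th one, or at $K+1$ if there is none. Set $p=1/\binom K{\le N}$ if $Y_{it}=\Delta W_{it}$ in all cells, and $p=1$ otherwise. Suppose that a null table gives the smaller value for two strings, with onset vectors $\bs$ and $\bs'$. At the first position $t$ where the strings differ, the statuses differ for exactly one unit $i$, say with $s_i=t<s_i'$, and all earlier statuses agree. Then $Y_{it}(\infty,\bs_{-i})=Y_{it}(\bs')=0$, so $\tau_{it}(\bs)=\Delta>0$. This contradiction shows that $p$ is valid.
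\end{proof}

\subsection{Reduction to a single row}

Fix $\kappa_1,\ldots,\kappa_K\in[0,1)$. In period $t$, independently across periods, a \emph{generator} receives a signal that gives its current treatment status with probability $\kappa_t$ and is blank otherwise. It then outputs $y_t$, using only the signals received so far and private randomness. Let $Q_s$ be the law of its output when its onset is $s$, and $P_s$ the benchmark law of a row with that onset.

\begin{lemma}\label{lem:signal}
For every generator, there is an inert table with $Q_{\bs}\ge\prod_t(1-\kappa_t)\bigotimes_iQ_{s_i}$ for all $\bs$. Hence Lemma \ref{lem:kl} applies with
\[
D=-\sum_t\log(1-\kappa_t)+N\max_s\KL(P_s\|Q_s).
\]
\end{lemma}

\begin{proof}
Mark each pair $(t,\bm w)$, $\bm w\in\{0,1\}^N$, independently with probability $\kappa_t$. In period $t$, unit $i$ inspects the two vectors that agree with $\bW_t(\bs)$ outside coordinate $i$. If exactly one is marked, its signal is the $i$th coordinate of the unmarked one. Otherwise its signal is blank. Each unit feeds its signals to its own independent copy of the generator. Then $Y_{it}$ depends on $\bs$ only through $\bW_{-i,u}(\bs)$, $u\le t$, so the table is inert.

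Fix $\bs$ and condition on the event that no pair $(t,\bW_t(\bs))$ is marked, which has probability $\prod_t(1-\kappa_t)$. Unit $i$ now has a nonblank signal at $t$ exactly when the vector obtained from $\bW_t(\bs)$ by flipping coordinate $i$ is marked, and that signal is correct. These $NK$ marks are independent of one another and of the conditioning event. The conditional law of the rows is therefore $\bigotimes_iQ_{s_i}$.
\end{proof}

A simple generator works in blocks of length $m$. Let $F_0$ and $F_1$ be the benchmark laws of a fully untreated and a fully treated block. Their total variation distance is $d_m=2\Phi(\Delta\sqrt m/2)-1\le\Delta\sqrt{m/(2\pi)}$, so $F_z=(1-d_m)G+d_mG_z$ for some laws $G,G_0,G_1$. Put $\kappa_t=d_m$ in the first period of each block and $\kappa_t=0$ elsewhere. Draw the block from $G_z$ after the signal $z$ and from $G$ after a blank, discarding output beyond period $K$. The blocks are independent, each with the law $F_z$ of its initial status. This gives
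\begin{equation}\label{eq:coarse}
D=-\lceil K/m\rceil\log(1-d_m)+N(m-1)\Delta^2/2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:order}(b)}

By Lemma \ref{lem:kl}, it suffices to obtain $D\le4\R$. If $N\le\Lambda$, use \eqref{eq:parity} with $m=\lceil\Delta^{-2}\rceil$. Then $J\le2\Lambda$ and $(m-1)\Delta^2\le1$. The inequality $\binom J{\le N}\le x^{-N}(1+x)^J$ at $x=N/(2\Lambda)$ yields
\begin{equation}\label{eq:sparse}
D\le N\log(\Lambda/N)+3N\le3\R .
\end{equation}
If $N>\Lambda$ and $\Delta\ge1$, then $\R=K$, and \eqref{eq:parity} with $m=1$ gives $D=K\log2$.

In the remaining case, $N>\Lambda$ and $\Delta<1$. Put $N_0=\min(N,K/\Delta)$, $m_0=\{K/(N_0\Delta)\}^{2/3}$, and $x_0=\Delta\sqrt{m_0}$. Then
\begin{equation}\label{eq:scales}
m_0\ge1,\qquad x_0=(\Lambda/N_0)^{1/3}\le1,\qquad K/m_0=N_0x_0,\qquad\R=N_0x_0^2,
\end{equation}
and $N=N_0$ unless $m_0=1$. If $m_0\le K$, use \eqref{eq:coarse} with $m=\lfloor m_0\rfloor$. Since $\lceil K/m\rceil\le3K/m_0$ and $-\log(1-d_m)\le d_m/(1-d_m)\le x_0$, we get $D\le3\R+\R/2$. If $m_0>K$, the table $Y_{it}=\varepsilon_{it}$ on the window gives $D=NK\Delta^2/2\le\R/2$. \qed

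\section{Proofs of Theorem \ref{thm:order}(a) and Corollary \ref{cor:boundary}}\label{s:upper}

Scores are nondecreasing in treated cells, so we may take $\Delta_{it}\equiv\Delta$. Throughout block $j$, earlier cohorts are treated and later cohorts are untreated. Thus $E_j$ depends only on the onsets and noise of cohort $j$. The $E_j$ are independent, and $\E p\le\prod_j\E E_j^{-1}$.

\emph{Cohorts of one.} Let $1\le J\le\min(N,K/2)$ and $m=\lfloor K/(2J)\rfloor$, and use Example \ref{ex:scores}(a) with one unit per cohort. The term $f_i$ is constant over the unit's block and cancels from $y_t-\bar y$. Given $S_i$, if $|s'-S_i|=h\le m$, then $\log(w_{s'}/w_{S_i})$ is normal with mean $-h\Delta^2/8$ and variance $(h+h^2/m)\Delta^2/16\le h\Delta^2/8$. Therefore
\[
\E E_j^{-1}\le\frac1{m+1}\Big(1+2\sum_{h\ge1}e^{-h\Delta^2/16}\Big)\le\frac{2J}K\Big(1+\frac{32}{\Delta^2}\Big)\le\frac{66J}\Lambda .
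\]
If $N\le\Lambda/200$, take $J=N$ to get $\E p\le(66N/\Lambda)^N\le e^{-\R/6}$. Otherwise take $J=\lfloor\Lambda/200\rfloor$, with $p=1$ if $J=0$, to get $\E p\le e^{-J}\le2e^{-\Lambda/400}$. This settles the cases $N\le\Lambda$ and $\Delta\ge1$, in which $\R\le\Lambda$.

\emph{Larger cohorts.} Let $N>\Lambda$ and $\Delta<1$. We may assume $\R\ge2$, since otherwise the claim is trivial for $c\le1/3$. In the notation of \eqref{eq:scales}, use Example \ref{ex:scores}(b) with $m=\lfloor m_0\rfloor$ and $J=\lfloor N_0x_0/2\rfloor$ cohorts of $n=\lfloor1/x_0\rfloor$ units. Each of these integers is at least half its unrounded value. Also $2mJ\le K$ and $nJ\le N$. With $x=\Delta\sqrt{m/2}$, we have $nx\le1$ and $Jnx^2\ge\R/32$.

Write $E_j=1+\lambda U$. Given the coins, the signs are independent with means $g_i=2\Phi(xZ_i+u_i)-1$, where $u_i$ is $\sqrt{m/2}$ times the change in $f_i$ between the two halves of the block. The variable $u_i$ does not depend on $Z_i$, satisfies $|u_i|\le(n-1)x$, and moves by at most $x$ when another coin is flipped. Both $u_i$ and $u_i+x$ lie in $[-1,1]$, where $\Phi'\ge1/5$. Hence
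\[
\E U=\frac1n\sum_i\E\{\Phi(u_i+x)-\Phi(u_i)\}\ge x/5 .
\]
For $i\ne k$, flipping $Z_k$ moves $g_ig_k$ by at most $2x$. So $|\E(2Z_i-1)(2Z_k-1)g_ig_k|\le x\le1/n$, and $\E U^2\le2/n$. Take $\lambda=nx/40$. Since $(1+z)^{-1}\le1-z+2z^2$ for $z\ge-1/2$,
\[
\E E_j^{-1}\le1-\lambda x/5+4\lambda^2/n=1-nx^2/400 .
\]
Thus $\E p\le e^{-\R/12800}$. \qed

\begin{proof}[Proof of Corollary \ref{cor:boundary}]
The ratio $\Delta/\Delta_*$ is within a factor two of $\min\{(N\Lambda^2)^{1/4},K\Delta\}$. If $N>\Lambda$, then $\R=\min\{(N\Lambda^2)^{1/3},K\Delta\}$. If $N\le\Lambda$, the first minimum lies between $1$ and $\Lambda^{3/4}$, and $\R\ge\log(e\Lambda)$. So $\Delta/\Delta_*\to\infty$ implies $\R\to\infty$, and $\Delta/\Delta_*\to0$ implies $\R\to0$. Apply Theorem \ref{thm:order}, with Markov's inequality for the first claim.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{s:sharp}

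In each regime we prove the last assertion of the theorem. Since $\log(1/p)\ge0$, it shows that the supremum is at least $\{1-o(1)\}V$. For the converse we find, for each fixed $\theta>1$, inert tables with $D\le\theta V$ eventually. Lemma \ref{lem:kl} with $\gamma$ close to one then completes the proof.

\subsection{Regimes (i) and (iii)}\label{s:outer}

In regime (i), Theorem \ref{thm:order}(a) and Markov's inequality give $\Prb(p>e^{-\gamma V})\le66^Ne^{-(1-\gamma)V}\to0$. The converse is \eqref{eq:sparse}.

In regime (iii), use $K$ blocks of one period and cohorts of $n=\lfloor N/K\rfloor$ units. A fair coin starts a unit of cohort $t$ at $t$ ($Z_i=1$) or at $t+1$ ($Z_i=0$). Its score is $1+\lambda(2Z_i-1)\,\mathrm{sign}(y_t-\Delta/2)$. Then $E_t=1+\lambda U_t$, where the $U_t\in[-1,1]$ are independent with mean $d=d_1\sim\Delta/\sqrt{2\pi}$, and $\E U_t^2\le d^2+1/n=o(d)$. For a fixed positive $\lambda\in(\gamma,1)$, $\log E_t=\lambda U_t+O(U_t^2)$. So $\sum_t\log E_t$ has mean $\{\lambda+o(1)\}V$ and variance $o(V)$, and Chebyshev's inequality applies. The converse is \eqref{eq:coarse} with $m=1$.

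The same constructions give the feasibility rule of Section \ref{sec:planning}. With $\lambda=1$ and $K$ and $\Delta$ fixed, the law of large numbers gives $p\to(1+d)^{-K}$. With $m=1$, Lemma \ref{lem:signal} gives $Q_{\bs}\ge(1-d)^KP_{\bs}$, which bounds the power by $\alpha(1-d)^{-K}$.

\subsection{The clipped sum}

Let $\mathsf E$ denote expectation when $y_1,y_2,\ldots$ are independent standard normal variables, and $\|\cdot\|_r$ the corresponding norms. Put $a_u=a_u^++a_u^-$ in \eqref{eq:clip}. The chain $x\mapsto\mathrm{cl}(x+y)$ forgets its state whenever $|y|>2b$, so it converges in total variation to a unique stationary law. Let $v_b$ be the second moment of that law, and $\bar a_b$ the stationary mean of the upper overshoot.

\begin{lemma}\label{lem:clip}
(a) As $b\to\infty$, $v_b\sim b^2/3$ and $\bar a_b\sim1/(4b)$.
(b) For all $L$ and $s$, $\mathsf EX_s^2\le v_b$.
(c) We have $\sum_u\mathsf Ea_u^+\le L/(4b)$ and $\|\sum_ua_u\|_4\le C(L/b+\sqrt L)$ for a universal $C$.
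\end{lemma}

\begin{proof}
Let $X$ be stationary, $Z=X+y$, and $a=(|Z|-b)_+\le|y|$. Then
\begin{equation}\label{eq:square}
Z^2=\mathrm{cl}(Z)^2+2ba+a^2,
\end{equation}
so $2b\,\mathsf Ea+\mathsf Ea^2=1$. By the Cauchy--Schwarz inequality, $\mathsf Ea^2\le(\mathsf Ea\,\mathsf E|y|^3)^{1/2}=O(b^{-1/2})$. Symmetry gives $\bar a_b=\mathsf Ea/2\sim1/(4b)$. Next let $\phi(x)=(x^2-b^2)^2$. We have $\mathsf E\phi(x+y)-\phi(x)=6x^2+3-2b^2$ and $\phi(Z)-\phi\{\mathrm{cl}(Z)\}=a^2(2b+a)^2$. Stationarity gives $6v_b+3-2b^2=\mathsf Ea^2(2b+a)^2=O(b^{3/2})$, proving (a).

The law of $|x+y|$ depends only on $|x|$ and increases stochastically with it. By induction, the chain started at zero is stochastically smaller in absolute value than the stationary chain, proving (b).

Summing \eqref{eq:square} along the recursion gives $2b\sum_ua_u\le\sum_uy_u^2+2\sum_uX_{u+1}y_u$. Read in decreasing order of $u$, the last sum is a martingale with increments at most $b|y_u|$ in absolute value. Taking means and using symmetry gives the first bound in (c). Minkowski's and Burkholder's inequalities give the second.
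\end{proof}

\subsection{The test in regime (ii)}

In this regime $\Delta\to0$, so $\Lambda=K\Delta^2$ eventually. Fix $b,\zeta>0$ and positive integers $\ell,h$. Constants below may depend on these four parameters.

\emph{The payoff.} Let $g(y_1,\ldots,y_\ell)$ be $X_1$ in \eqref{eq:clip} with $L=\ell$. It is odd, nondecreasing in each argument, and bounded by $b$. Let $g_k^\pm(y_1,\ldots,y_k)$ be the value of $X_1$ when the recursion starts from $X_{k+1}=\pm b$, so that $g_k^-\le g\le g_k^+$ for $0\le k<\ell$. Put $\omega_k=\mathsf E(g_k^+-g_k^-)$. Then $\omega_0=2b$, and $\omega=\sum_{k\ge0}\omega_k$ is finite because $g_k^+=g_k^-$ once some $|y_u|>2b$ with $u\le k$.

When $a_{k+1}^\pm>0$, we have $X_{k+1}=\pm b$ and hence $g=g_k^\pm$. Also, $g_k^\pm$ is independent of $a_{k+1}^\pm$. Multiplying \eqref{eq:identity} at $s=1$ by $g$ and using symmetry therefore gives
\begin{equation}\label{eq:mu}
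\mu_\ell:=\mathsf E\Big(g\sum_{u\le\ell}y_u\Big)=\mathsf Eg^2+\sum_{k=0}^{\ell-1}\omega_k\,\mathsf Ea_{k+1}^+\ \longrightarrow\ v_b+\bar a_b\,\omega\qquad(\ell\to\infty),
\end{equation}
where the limit holds by dominated convergence.

\emph{The design.} Put $\lambda=1/(\omega+3\zeta)$ and $M=\ell(h+1)$, and let
\[
m=\big\lfloor\{\lambda K/(N\Delta)\}^{2/3}\big\rfloor,\quad x=\Delta\sqrt m,\quad J=\lfloor K/(Mm)\rfloor,\quad n=\ell\lfloor N/(\ell J)\rfloor .
\]
The conditions of the regime give $m\to\infty$, $x\sim(\lambda\Lambda/N)^{1/3}\to0$, and $Nx^2\to\infty$. It follows that $J\sim Nx/(\lambda M)\to\infty$, $n\sim\lambda M/x\to\infty$, and $Jn\sim N$.

Use $J$ cohorts of $n$ units. Each block consists of $M$ steps of $m$ periods, and we measure onsets in steps within the block. Split a cohort into $\ell$ equal classes. A unit of class $k\in\{1,\ldots,\ell\}$ starts at the beginning of a step drawn uniformly from $\{k,k+\ell,\ldots,k+h\ell\}$. For this unit, define
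\[
c_{iu}=\one(S_i=u)-\frac{\one(S_i>u)}{h-r}\quad\text{if }u=k+r\ell\text{ with }0\le r<h,
\]
and $c_{iu}=0$ at other steps. For each $u\le h\ell$, the positive and negative parts satisfy
\begin{equation}\label{eq:mass}
\frac Mn\sum_i\E c_{iu}^+=\frac Mn\sum_i\E c_{iu}^-=1 .
\end{equation}
Let $y_{iu}$ be $m^{-1/2}$ times the sum of the outcomes of unit $i$ in step $u$. The bet at step $u\le h\ell$ is
\[
B_u=\frac Mn\sum_ic_{iu}g_{iu},\qquad g_{iu}=g(y_{iu},\ldots,y_{i,u+\ell-1}).
\]

\emph{Limiting the loss.} For $v<u$, let $g_{iv,u}^\pm=g_{u-v}^\pm(y_{iv},\ldots,y_{i,u-1})$ if $u-v<\ell$, and $g_{iv,u}^\pm=g_{iv}$ otherwise. The quantity
\[
\underline B_u=\frac Mn\sum_{v<u}\sum_i\big(c_{iv}^+g_{iv,u}^--c_{iv}^-g_{iv,u}^+\big)
\]
is known before step $u$ and is at most $\sum_{v<u}B_v$. Let $\chi_u$ indicate that $\underline B_v\ge-(\omega-2b+\zeta)$ for all $v\le u$, and put $F=1+\lambda\sum_u\chi_uB_u$.

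Let $\mathcal G$ be the event that $(M/n)\sum_i|c_{iu}|\le2+\zeta/b$ for all $u$. It depends only on the onsets of the cohort. By \eqref{eq:mass} and Hoeffding's inequality, $\Prb(\mathcal G^c)$ is exponentially small in $n$. On $\mathcal G$, every $|B_u|\le2b+\zeta$. Considering the last $u$ with $\chi_u=1$ then shows that $F\ge1-\lambda(\omega+2\zeta)=\lambda\zeta$ on $\mathcal G$, for every table. In all cases $|F|\le C_0:=1+\lambda Mbh$. Define the factor for block $j$ as
\[
E_j=\frac{\max(F,\lambda\zeta)}{1+(C_0+1)\Prb(\mathcal G^c)},
\]
and let $p=\min(1,\prod_jE_j^{-1})$.

\emph{Validity.} Fix a null table. Let $g_{iu}^\infty$ be $g_{iu}$ computed from the row that unit $i$ would have if never treated, with the other onsets unchanged. If $c_{iu}>0$, the null gives $g_{iu}\le g_{iu}^\infty$. If $c_{iu}<0$, then $S_i\ge u+\ell$, and Assumption \ref{ass:na} gives $g_{iu}=g_{iu}^\infty$. So $c_{iu}g_{iu}\le c_{iu}g_{iu}^\infty$.

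Condition on $\bS_{-i}$ and on all statuses before step $u$. This fixes $g_{iu}^\infty$ and, by Assumption \ref{ass:na}, also $\chi_u$, while $c_{iu}$ has conditional mean zero. In the notation of Section \ref{s:valid}, it follows that $\E(F\mid\mathcal F_{j-1})\le1$. Since $\max(F,\lambda\zeta)\le F+(C_0+1)\one(\mathcal G^c)$, we get $\E(E_j\mid\mathcal F_{j-1})\le1$. As $E_j$ is $\mathcal F_j$-measurable, $p$ is valid.

\emph{Power.} In the benchmark, units are independent. Given the onset, the $y_{iu}$ are independent normal variables with variance one and mean $x$ if treated, $0$ if not. By \eqref{eq:mass} and the monotonicity of $g$ and $g_k^-$, we have $\E\underline B_u\ge-\sum_{k\ge1}\omega_k=-(\omega-2b)$. Each $\underline B_u$ is an average of $n$ independent bounded terms. So, outside an event of exponentially small probability, $\mathcal G$ holds and all $\chi_u=1$. Then $F=1+U$, where
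\[
U=\frac{\lambda M}n\sum_i\psi_i,\qquad\psi_i=\sum_uc_{iu}g_{iu}.
\]
Shifting all arguments of $g$ by $x$ changes its mean from $0$ to $x\mu_\ell+O(x^2)$. The terms of $\psi_i$ use disjoint sets of steps, so at $x=0$ they are independent and centered given $S_i$. Hence
\[
\E\psi_i=\frac h{h+1}x\mu_\ell+O(x^2),\qquad\E\psi_i^2=\nu_h\,\mathsf Eg^2+O(x),
\]
where $\nu_h=\sum_u\E c_{iu}^2=(h+\sum_{r=1}^hr^{-1})/(h+1)$. The $\psi_i$ are independent and bounded, and $\E U=O(1/n)$, so $\E|U|^3=O(n^{-3/2})$. Moreover, $\log E_j$ is bounded. A second-order expansion of the logarithm, with $\lambda M/n\sim x$ and $\mathsf Eg^2\le v_b$, gives
\[
\E\log E_j\ge nx^2\Big\{\frac h{h+1}\mu_\ell-\frac{\nu_hv_b}2-o(1)\Big\},\qquad\E(\log E_j)^2=O(nx^2).
\]
The blocks are independent and $Jnx^2\sim\lambda^{2/3}N^{1/3}\Lambda^{2/3}\to\infty$. By Chebyshev's inequality,
\[
\frac{\log(1/p)}{N^{1/3}\Lambda^{2/3}}\ge\lambda^{2/3}\Big(\frac h{h+1}\mu_\ell-\frac{\nu_hv_b}2\Big)-o_{\Prb}(1).
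\]
Let $h,\ell\to\infty$ and $\zeta\to0$. By \eqref{eq:mu}, the constant on the right tends to
\[
\frac{v_b}{2\omega^{2/3}}+\frac{\bar a_b\omega^{1/3}}2+\frac{\bar a_b\omega^{1/3}}2\ \ge\ 3\Big(\frac{v_b\bar a_b^2}8\Big)^{1/3},
\]
where we used the inequality of arithmetic and geometric means. By Lemma \ref{lem:clip}(a), the last expression tends to $(9/128)^{1/3}$ as $b\to\infty$. For each $\gamma<1$, some fixed choice of $b,\zeta,\ell,h$ therefore gives $\Prb(p\le e^{-\gamma V})\to1$.

\subsection{The converse in regime (ii)}

Fix $A\ge1$, and set
\[
b=\{3K/(4N\Delta)\}^{1/3},\qquad\eta=\Delta b,\qquad\zeta=\sqrt\eta,\qquad L=\lceil Ab^2\rceil .
\]
Then $b\to\infty$, $\eta=\{3\Lambda/(4N)\}^{1/3}\to0$, and $K/b^2=4N\eta/3\to\infty$. Constants below may depend on $A$. We build a generator for Lemma \ref{lem:signal} that runs independently on blocks of $L$ periods.

Within a block, densities are taken relative to the standard normal law. The benchmark density for a local onset $s\in\{1,\ldots,L+1\}$ is
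\[
r_s=\exp\Big\{\Delta\sum_{u\ge s}y_u-(L-s+1)\Delta^2/2\Big\}.
\]
The values $s=1$ and $s=L+1$ describe a fully treated and a fully untreated block.

\emph{The output densities.} Let $I_u=\one(\Delta|\sum_{v<u}y_v|\le\zeta)$ and $I_u'=\one(\Delta\sum_{v\ge u}a_v\le\zeta)$. For $u,s\ge2$, define
\[
\rho_u^\pm=\Delta a_u^\pm I_uI_u',\qquad G_s=\sum_{u\ge s}(\rho_u^+-\rho_u^-).
\]
Let $\rho_1^+$ and $\rho_1^-$ be the positive and negative parts of $r_1-1-G_2$, and put
\begin{equation}\label{eq:q}
\beta=1-\sum_{u\ge1}\rho_u^-,\qquad q_s=\beta+\sum_{u<s}\rho_u^-+\sum_{u\ge s}\rho_u^+ .
\end{equation}
Then $q_1=r_1$ and $q_s=1+G_s$ for $s\ge2$. In particular, $q_{L+1}=r_{L+1}$.

We need three facts, valid far enough along the sequence. Write $\mathsf E_u$ for expectation given $y_1,\ldots,y_{u-1}$.

First, $\beta\ge0$. The indicators $I_u'$ ensure that $\sum_{u\ge2}(\rho_u^++\rho_u^-)\le\zeta$, and by definition
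\[
\beta=\min\Big(1-\sum_{u\ge2}\rho_u^-,\ r_1-\sum_{u\ge2}\rho_u^+\Big).
\]
If $\rho_u^+>0$ for some $u\ge2$, then \eqref{eq:identity} gives $\Delta|\sum_{v=1}^Ly_v|\le2\zeta+\eta$. In that case $r_1\ge\exp(-2\zeta-\eta-L\Delta^2/2)>\zeta$. Both entries of the minimum are thus nonnegative.

Second, the same display gives $\beta\ge1-\zeta-|\log r_1|$. So $\mathsf E_u\beta\ge1-\zeta'$ on $\{I_u=1\}$, where $\zeta'=2\zeta+\Delta\sqrt L+L\Delta^2/2\to0$.

Third, there are constants $k_u$ such that $\mathsf E_u\rho_u^+=\mathsf E_u\rho_u^-=I_uk_u$. For $u\ge2$, the variables $a_u^\pm I_u'$ depend only on $y_u,\ldots,y_L$, and changing the signs of these outcomes interchanges them. So $k_u=\Delta\mathsf E(a_u^+I_u')$. It follows that $\mathsf E(r_1-1-G_2)=0$, which gives the claim for $u=1$ with $k_1=\mathsf E|r_1-1-G_2|/2$.

\emph{The generator.} Let $\pi_u=\mathsf E_u(\beta+\sum_{v\ge u}\rho_v^-)\ge0$. Then $\pi_1=1$, $\pi_{L+1}=\beta$, and
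\begin{equation}\label{eq:pi}
\pi_u=I_uk_u+\mathsf E_u\pi_{u+1}.
\end{equation}
Set $\kappa_u=k_u/(1-\zeta')$. The generator begins the block uncommitted. If it is uncommitted and receives a nonblank signal in period $u$, it commits with probability $(1-\zeta')I_u/\pi_u$, which is at most one by the second fact. On committing, it draws the rest of the block $(y_u,\ldots,y_L)$ from the conditional density $\rho_u^+/k_u$ if the signal says treated, and from $\rho_u^-/k_u$ otherwise. If it stays uncommitted, it draws $y_u$ from the conditional density $\pi_{u+1}/\mathsf E_u\pi_{u+1}$. Zero denominators arise only on events of probability zero.

An uncommitted generator commits at $u$ with overall probability $I_uk_u/\pi_u$, whatever its onset. By \eqref{eq:pi} and induction, $\pi_u$ is the joint density of $(y_1,\ldots,y_{u-1})$ and of being uncommitted on entering period $u$. Committing at $u$ therefore contributes $\rho_u^+$ to the output density if $u\ge s$, and $\rho_u^-$ if $u<s$. Never committing contributes $\beta$. The output density is $q_s$ in \eqref{eq:q}.

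\emph{The divergence.} For $s\ge2$, identity \eqref{eq:identity} gives $r_s-q_s=\Delta X_s+\xi_s$, where
\[
\xi_s=\Big(r_s-1-\Delta\sum_{u\ge s}y_u\Big)+\Big\{\Delta\sum_{u\ge s}(a_u^+-a_u^-)-G_s\Big\}.
\]
The first term has $\|\cdot\|_3$ norm $O(\eta^2)$, because $L\Delta^2=O(\eta^2)$. The second is at most $\Delta\sum_ua_u$ in absolute value and vanishes unless some $I_uI_u'=0$. By Kolmogorov's and Markov's inequalities and Lemma \ref{lem:clip}(c), that event has probability $O(\eta^2/\zeta^2+\eta/\zeta)=o(1)$. The same lemma gives $\|\Delta\sum_ua_u\|_4=O(\eta)$. H\"older's inequality now yields $\|\xi_s\|_3=o(\eta)$, uniformly in $s$.

Taylor's theorem gives $r\log(r/q)-r+q\le(r-q)^2/\{2\min(r,q)\}$ for $r,q>0$. Here $q_s\ge1-\zeta$ and $\|r_s-q_s\|_3=O(\eta)$, while $\|1/\min(r_s,1-\zeta)-1\|_3\to0$ uniformly in $s$. By H\"older's inequality and Lemma \ref{lem:clip},
\[
\mathsf E\{r_s\log(r_s/q_s)\}\le\tfrac12\Delta^2\,\mathsf EX_s^2+o(\eta^2)\le\{1+o(1)\}\eta^2/6 .
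\]
A row changes status inside at most one block, and all other blocks are reproduced exactly. Discarding output beyond period $K$ cannot increase the divergence. So the same bound holds for $\max_s\KL(P_s\|Q_s)$.

\emph{The cost of the signals.} Lemma \ref{lem:clip}(c) gives $\sum_{u\ge2}k_u\le\Delta L/(4b)$. Since $\mathsf E|r_1-r_2|=2d_1\le\Delta=o(\eta)$,
\[
k_1\le\tfrac12\big(\mathsf E|r_1-r_2|+\Delta\mathsf E|X_2|+\mathsf E|\xi_2|\big)\le\eta\le\frac{\Delta L}{Ab}
\]
eventually. In particular, $\max_u\kappa_u\to0$. There are $\lceil K/L\rceil\sim K/L$ blocks, so Lemma \ref{lem:signal} gives
\[
D\le\{1+o(1)\}\Big\{\Big(1+\frac4A\Big)\frac{K\Delta}{4b}+\frac{N\eta^2}6\Big\}.
\]
By the choice of $b$, $K\Delta/(4b)=N\eta^2/3$ and $N\eta^2/2=V$. Hence $D\le\{1+4/A+o(1)\}V$. Since $A$ is arbitrary, the proof is complete. \qed

\end{document}
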